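# ONE BINOMIAL LEMMA, USED TWICE: A SHORTER PROOF OF PAC COVERAGE FOR REACH-AVOID BOUNDS

Claude

*Autonomous unpublished manuscript*

## Abstract

Reach-Avoid Probability Certification (RAPC; Anonymous, 2026) certifies a learned lower bound on the success probability of a policy. It runs a Clopper–Pearson check at each sampled start, then a binomial test on the number of failed checks. Its main theorem bounds the probability of a false certificate over adaptively chosen rounds, and the original proof analyzes the two tests separately. We prove the theorem at full strength from one classical inequality for binomial tails, which we prove in three sentences. When that inequality is stated with a parameter that may depend on the data, both tests are instances of it. The proof uses nothing about the confidence limit beyond its defining equation and invokes no outside statistical result. We also derive the calibration certificate of RAPC from the theorem.

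## 1 Introduction

A verifier that sees only rollouts can be misled in two ways. A start at which the proposed bound is too high can produce unusually many successes, and a batch can contain unusually many starts that pass their checks. The main theorem of RAPC (Anonymous, 2026, Theorem 1) controls both errors. With probability at least $1-\delta$, every accepted bound is correct outside a set of starts of mass at most $\epsilon$, however the candidates were learned.

The original proof gives each error its own argument. The first establishes coverage of the Clopper–Pearson limit, using monotonicity of the limit in the success count, strict monotonicity of the binomial tail, and two endpoint cases. The second converts the batch test into a cutoff on rejections and compares binomial laws by a coupling.

We count passes instead of rejections, so that both errors become the same event: *a binomial count is improbably large even for a success rate at least as high as the true one*. At a start, that rate is the confidence limit itself. For the batch, it is $1-(1-\beta)\epsilon$, where $\beta$ is the level of the local check. This event then needs to be bounded only once.

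**Contributions.**

- A self-contained proof of the RAPC theorem, with unchanged hypotheses and constants, that has one tail argument in place of two (Section 4).
- A derivation of the RAPC calibration certificate from that theorem, without a quantile coupling or the law of an order statistic (Section 5).

## 2 Related Work

**Reach-avoid certification.** The procedure, Theorem 1, and Corollary 1 are due to Anonymous (2026), whose Appendices A.1–A.3 contain the only earlier proof of Theorem 1 that we know. We keep two of its steps: the average over starts and the sum over rounds.

**Exact binomial inference.** Lemma 1 restates the validity of the one-sided binomial p-value. This fact, its proof by an extreme count, and the duality between tests and confidence limits are classical (Clopper & Pearson, 1934; Casella & Berger, 2002). The same fact gives the test set bound of Langford (2005). Our part is to phrase it so that both RAPC tests follow by substitution.

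**Nested tests.** Statistical model checking applies acceptance sampling recursively and adjusts the outer threshold for errors of the inner test (Younes & Simmons, 2002; 2006). Mu & Lim (2025) combine exact binomial tests at individual inputs into global robustness bounds. Yeganegi et al. (2026) bound a quantile of a latent detection probability by nested binomial tests and two beta inversions. The idea of using the same kind of test at both levels belongs to this line of work.

**Calibration.** Selecting from an ordered family without a multiplicity penalty is a known principle (Park et al., 2020; Bates et al., 2021; Angelopoulos et al., 2021), which Section 5 applies. Vovk (2012) proves the training-conditional conformal bound and notes its similarity to the test set bound. Dietrich et al. (2026) compare the two for reachability.

## 3 Problem Setup

**Success probability.** Fix a controlled Markov process, disjoint measurable target and failure sets, a horizon $H\ge1$, and a distribution $\mu$ of starts. A rollout *succeeds* if it enters the target by time $H$ without having entered the failure set. Write $p_H^\pi(x)$ for the probability of success from $x$ under policy $\pi$.

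**Candidates.** A candidate is a policy $\pi$ together with a measurable function $q$ from states to $[0,1]$. Its violation mass is

$$V_H(\pi,q)=\mu\{x: q(x)>p_H^\pi(x)\}.$$

Given $\epsilon\in(0,1)$, call the candidate *invalid* if $V_H(\pi,q)>\epsilon$. Every other candidate satisfies

$$\Pr_{x\sim\mu}\{p_H^\pi(x)\ge q(x)\}\ge1-\epsilon. \tag{1}$$

**Binomial tails.** Write $T_{n,u}(s)=\Pr\{\mathrm{Bin}(n,u)\ge s\}$ and $B_{n,a}(k)=\Pr\{\mathrm{Bin}(n,a)\le k\}$. Exchanging successes and failures gives

$$B_{n,a}(k)=T_{n,1-a}(n-k). \tag{2}$$

## 4 Certification from a Single Tail Bound

We describe the two tests and the lemma that covers them (Section 4.1), prove the theorem (Section 4.2), and compare the two proofs (Section 4.3).

### 4.1 Testing a Candidate

The verifier draws $N$ starts from $\mu$. At each start $x$ it counts the successes $S_x$ in $M$ rollouts. The Clopper–Pearson limit at level $\beta\in(0,1)$ is

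$$L_\beta(0;M)=0,\qquad L_\beta(s;M)=\text{the root } u\in(0,1)\text{ of } T_{M,u}(s)=\beta\quad(1\le s\le M). \tag{3}$$

The start *passes* if $L_\beta(S_x;M)\ge q(x)$. Let $K$ be the number of starts that do not pass. The *batch test* at level $\eta$ requires

$$B_{N,a}(K)\le\eta,\qquad a=(1-\beta)\epsilon. \tag{4}$$

**Lemma 1** (Improbably large counts)**.** *Let $p,\eta\in[0,1]$ and $S\sim\mathrm{Bin}(n,p)$. Then*

$$\Pr\{T_{n,u}(S)\le\eta\ \text{ for some } u\in[p,1]\}\le\eta .$$

*Proof.* If the event is nonempty, let $s$ be the least value of $S$ on it, and take $u\ge p$ with $T_{n,u}(s)\le\eta$. The event has probability at most

$$\Pr\{S\ge s\}=T_{n,p}(s)\le T_{n,u}(s)\le\eta .$$

The first inequality holds because $T_{n,u}(s)$ is the probability that at least $s$ of $n$ independent uniform points of $[0,1]$ lie in $[0,u]$. □

The words "for some $u$" allow $u$ to be chosen after seeing $S$. In particular, $u$ can be the confidence limit.

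### 4.2 Bounding False Acceptance over Rounds

Learning and testing alternate for finitely or countably many rounds. Let $\mathcal H_t$ be the history before the batch of round $t$ is drawn, including all learning randomness.

**Assumption 1** (Fresh batches)**.** *The history $\mathcal H_t$ determines whether round $t$ takes place, its candidate $(\pi_t,q_t)$, integers $N_t,M_t\ge1$, and levels $\beta_t,\delta_t\in(0,1)$. Given $\mathcal H_t$, the $N_t$ starts are iid with law $\mu$. Given also the starts, the $N_tM_t$ rollouts are independent, and each has the law of the process under $\pi_t$ from its start.*

**Theorem 1** (Adaptive PAC coverage; Anonymous, 2026)**.** *Let $\epsilon,\delta\in(0,1)$. Suppose that Assumption 1 holds, that $\sum_t\delta_t\le\delta$ almost surely, and that acceptance in round $t$ requires a finished batch with $B_{N_t,(1-\beta_t)\epsilon}(K_t)\le\delta_t$. Then*

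$$\Pr\{\text{an invalid candidate is ever accepted}\}\le\delta .$$

*Thus, with probability at least $1-\delta$, all accepted candidates satisfy (1). In particular, a procedure that outputs its first accepted candidate outputs an invalid one with probability at most $\delta$.*

*Proof.* Condition on $\mathcal H_t$, and suppose that round $t$ takes place with a candidate of violation mass $V>\epsilon$. We omit the index $t$ except in $\delta_t$.

*One start.* Let $q(x)>p_H^\pi(x)$. If $x$ passes, then $u=L_\beta(S_x;M)$ exceeds $p_H^\pi(x)$. In particular $u>0$, so $T_{M,u}(S_x)=\beta$ by (3). Since $S_x\sim\mathrm{Bin}(M,p_H^\pi(x))$, Lemma 1 shows that $x$ passes with probability at most $\beta$. A start drawn from $\mu$ therefore passes with probability

$$w\le(1-V)+\beta V\le1-a .$$

*One batch.* The starts with their rollouts are iid, so the number of passes is $N-K\sim\mathrm{Bin}(N,w)$. By (2), acceptance requires $T_{N,1-a}(N-K)\le\delta_t$. Lemma 1 with $u=1-a\ge w$ bounds the probability of this by $\delta_t$.

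*All rounds.* Let $E_t$ be the event that round $t$ accepts an invalid candidate, and put $\delta_t=0$ if the round does not take place. We have shown $\Pr(E_t\mid\mathcal H_t)\le\delta_t$, since $E_t$ is impossible on the histories not considered above. Hence

$$\Pr\Big(\bigcup_tE_t\Big)\le\sum_t\mathbb E[\delta_t]=\mathbb E\Big[\sum_t\delta_t\Big]\le\delta. \qquad\square$$

An abandoned batch causes no difficulty. In the proof, $K$ refers to the full batch of Assumption 1, and abandoning a batch can only prevent an acceptance.

### 4.3 Comparing the Proofs

Table 1 lists the steps of both proofs. The original identifies each error event exactly as a binomial tail. For the local check, this requires $L_\beta(s;M)$ to be monotone in $s$. An upper bound needs only that the event be *contained* in the tail starting at its least count, and this is true of any set of counts.

**Table 1.** Steps in the two proofs of Theorem 1.

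| Step | Anonymous (2026), Appendices A.1–A.3 | This paper |
|---|---|---|
| Shared lemma | None | One least count and one coupling |
| Local check | Coverage lemma: strict monotonicity of the tail, monotonicity of $L_\beta$ in the count, a threshold count, and the cases $p=0$ and $p=1$ | Substitute $u=L_\beta(S_x;M)$ |
| Batch test | Second argument: a rejection cutoff, the case in which no cutoff exists, and a coupling | Substitute $u=1-a$ |
| Average over starts | One inequality | The same |
| Sum over rounds | Union bound and tower property | The same |

The one remaining fact about binomial tails is part of what the theorem asserts. For each fixed $u\in(p,1)$, the inequality $\Pr\{T_{n,u}(S)\le\eta\}\le\eta$ is a special case of Theorem 1 (Appendix A.3). Every proof of the theorem therefore establishes it.

## 5 Calibration as a Consequence of Testing

RAPC has a second certificate, in which the sample that calibrates a bound also certifies it. Its original proof is a separate argument that couples residuals to uniform order statistics. It also follows from Theorem 1, because one batch can test an ordered family of candidates at no extra cost.

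**Proposition 1** (Ordered candidates share a batch)**.** *Fix a policy $\pi$, a level $\eta\in(0,1)$, and candidate functions $q_c$, $c\in(-\infty,\infty]$, that are pointwise nonincreasing in $c$. Apply (4) to all of them on one batch satisfying Assumption 1. The probability that some invalid $(\pi,q_c)$ satisfies (4) is at most $\eta$.*

*Proof sketch.* The acceptance events are nested, and Theorem 1 bounds the probability of each invalid one. Appendix A.1 has the full proof.

For the RAPC calibration, fix $\pi$ and measurable functions $z$ and $\widetilde\rho$ with values in $\mathbb R$ and $(0,1]$, respectively. Draw a batch as in Assumption 1, with $n$ starts $x_i$ and success counts $S_i$. With $\sigma$ the logistic function, set

$$q_c(x)=\min\{\sigma(z(x)-c)/\widetilde\rho(x),\,1\},\qquad e_i=z(x_i)-\operatorname{logit}\big(\widetilde\rho(x_i)L_\beta(S_i;M)\big),$$

where $q_\infty\equiv0$ and $\operatorname{logit}(0)=-\infty$. Let $e_{(k)}$ be the $k$-th smallest of the $e_i$.

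**Corollary 1** (Calibration certificate; Anonymous, 2026, Proposition 1)**.** *For each fixed $k\in\{1,\dots,n\}$,*

$$\Pr\{V_H(\pi,q_{e_{(k)}})>\epsilon\}\le B_{n,(1-\beta)\epsilon}(n-k).$$

The reason is that the calibrated candidate always satisfies (4) on its own batch at this level (Appendix A.2).

## 6 Discussion and Conclusion

The RAPC guarantee follows from applying one binomial inequality first to rollouts and then to starts, and summing over rounds. The original proof was already elementary, and ours keeps its outline, so the gain is one of economy and involves no new probabilistic tool. One of the two tail arguments disappears, together with the auxiliary properties of the confidence limit and the endpoint cases. The calibration certificate becomes a corollary. We have not revisited the results of Anonymous (2026) on the probability that a valid candidate is accepted.

## AI Use Statement

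This paper, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

## References

Anastasios N. Angelopoulos, Stephen Bates, Emmanuel J. Candès, Michael I. Jordan, and Lihua Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. arXiv:2110.01052, 2021.

Anonymous. Learning state-dependent reach-avoid bounds with PAC guarantees. Submission to ICLR 2027, 2026.

Stephen Bates, Anastasios Angelopoulos, Lihua Lei, Jitendra Malik, and Michael I. Jordan. Distribution-free, risk-controlling prediction sets. *Journal of the ACM*, 68(6):1–34, 2021.

George Casella and Roger L. Berger. *Statistical Inference*. Duxbury, second edition, 2002.

C. J. Clopper and E. S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika*, 26(4):404–413, 1934.

Elizabeth Dietrich, Hanna Krasowski, and Murat Arcak. Probably approximately correct guarantees for data-driven reachability analysis: A theoretical and empirical comparison. arXiv:2604.02953, 2026.

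John Langford. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, 6:273–306, 2005.

Wenchuan Mu and Kwan Hui Lim. Get global guarantees: On the probabilistic nature of perturbation robustness. In *ACM International Conference on Information and Knowledge Management*, 2025. arXiv:2508.19183.

Sangdon Park, Osbert Bastani, Nikolai Matni, and Insup Lee. PAC confidence sets for deep neural networks via calibrated prediction. In *International Conference on Learning Representations*, 2020.

Vladimir Vovk. Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, pp. 475–490, 2012.

Farhang Yeganegi, Arian Eamaz, and Mojtaba Soltanalian. Training under challenge: Executable certificates and challenge-closed optimality for neural networks. arXiv:2608.12655, 2026.

Håkan L. S. Younes and Reid G. Simmons. Probabilistic verification of discrete event systems using acceptance sampling. In *Computer Aided Verification*, pp. 223–235, 2002.

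Håkan L. S. Younes and Reid G. Simmons. Statistical probabilistic model checking with a focus on time-bounded properties. *Information and Computation*, 204(9):1368–1409, 2006.

## A Proofs of the Consequences

The proof of Theorem 1 does not depend on this appendix.

### A.1 Ordered Candidates

*Proof of Proposition 1.* Let $A_c$ be the event that $q_c$ satisfies (4). Raising $c$ cannot raise $K$, so the events $A_c$ increase with $c$. Let $I$ be the nonrandom set of $c$ for which $(\pi,q_c)$ is invalid. Theorem 1 with a single round gives $\Pr(A_c)\le\eta$ for each $c\in I$.

If $I$ is empty, there is nothing to prove. Otherwise choose $c_1\le c_2\le\cdots$ in $I$ such that every element of $I$ is at most some $c_j$: repeat the maximum if there is one, and approach the supremum if there is not. Then

$$\Pr\Big(\bigcup_{c\in I}A_c\Big)=\Pr\Big(\bigcup_jA_{c_j}\Big)=\lim_j\Pr(A_{c_j})\le\eta. \qquad\square$$

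### A.2 The Calibration Certificate

*Proof of Corollary 1.* Each $e_i$ lies in $(-\infty,\infty]$, because $L_\beta<1$. If $e_i\le c$, then start $i$ passes for $q_c$. For $c=\infty$ this holds because $q_c\equiv0$. For finite $c$, applying $\sigma$ to

$$z(x_i)-c\le\operatorname{logit}\big(\widetilde\rho(x_i)L_\beta(S_i;M)\big)$$

gives $q_c(x_i)\le L_\beta(S_i;M)$.

At $c=e_{(k)}$, at least $k$ starts therefore pass, so $K\le n-k$. Thus $q_{e_{(k)}}$ always satisfies (4) with $N=n$ and $\eta=B_{n,a}(n-k)\in(0,1)$. By Proposition 1, it is invalid with probability at most $\eta$. □

### A.3 The Theorem Contains the Binomial Test

Fix $0\le p<u<1$, $\eta\in(0,1)$, and $n\ge1$. Let $\mu$ put mass $p$ on a target state, where we set $q=0$, and mass $1-p$ on a failure state, where we set $q=1$. The first state always passes and the second never does. Hence $V_H=1-p$, and the number of passes among $n$ starts is $S\sim\mathrm{Bin}(n,p)$.

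Choose $\epsilon\in(1-u,1-p)$ and $\beta=1-(1-u)/\epsilon\in(0,1)$. The candidate is then invalid, and $a=1-u$. By (2), Theorem 1 with one round and $\delta_1=\delta=\eta$ states that $\Pr\{T_{n,u}(S)\le\eta\}\le\eta$.
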